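# Truth Tracking by Source Reliability Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliability ordering of some sources is stable if merging by it, and then ranking the sources by their agreement with the result, gives it back. This article asks whether stable orderings are also right. The question is answered for many independent sources of literals, each better than chance and each covering a small fraction of many facts.

With high probability, every stable ordering ranks almost all sources approximately right. Its merging result may still be poor. It is about as correct as the best source when the sources come in finitely many levels of reliability. In general, it obeys a tight lower bound in closed form. For uniformly distributed reliabilities and enough facts, the exact range of the stable results is found. If $n$ sources are right between 60% and 90% of the time, the worst stable result falls from 90% to about 63% as the number of sources per fact crosses the order of $\ln n$. A greedy choice of the stable ordering avoids this loss. Stability with a bounded number of reliability classes leaves almost every fact undecided.

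## 1 Introduction

In 2008 a student added an invented nickname to the Wikipedia entry on the coati. Newspapers repeated it, and the entry ended up citing one of them in its support [12]. The claim had passed a check whose outcome it had itself produced.

A similar circle arises in belief merging, even if no source copies another. Liberatore [8, 9] proposed to deal with sources of unknown reliability by a fixpoint test. An ordering of the sources is assumed and used for merging. The sources are then assessed against the result, and the ordering is discarded if the assessment differs from it. The orderings that pass are called stable. However, a source that is placed first wins all its conflicts, and is therefore assessed as perfect however wrong it is.

Does stability then say anything about the actual reliability of the sources? How correct is the result of merging by a stable ordering?

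These questions require a true state of the world and a model of error. The one used here is standard in crowdsourcing, the one-coin version of the model of Dawid and Skene [2]. There are $m$ binary facts and $n$ sources. Each source mentions each fact with probability $q$, and is right with a probability of its own, greater than one half. All these events are independent. The merger sees only the claims.

The agreement of a source with the result has two parts. One is made of the facts the source itself decides, and rewards an early position. The other is made of the facts decided by the earlier sources, and rewards being right. When $q$ is small, one position is worth little. A bad source therefore cannot immediately precede a much better one, except at the very beginning of the ordering.

It can still precede a slightly better one. Many such steps form a *ladder*, a stable ordering that starts from the worst sources and slowly climbs to the best. The main results determine how much harm a ladder can do, and how many sources it takes to build one.

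## 2 Summary

Section 3 defines stability and shows that sources of literals always have a stable ordering, which a greedy algorithm finds. Section 4 gives a criterion for stability when the sources are fixed and the number of facts grows. The true ordering meets it.

Section 5 introduces the setting of the main results. Each source mentions a vanishing fraction of the facts, but many more than $\ln n$ of them. The probabilities of being right stay away from $1/2$ and $1$, and many more than $1/q$ sources are nearly as good as the best. Sections 6 and 7 prove that, with high probability:

- a partition with a bounded number of classes that is strongly stable for some percentage bounds decides almost no fact (Theorem 2);
- if the sources are instead ranked by their exact agreement with the result, every stable ordering is approximately right on all but $O(1/q)$ sources (Theorem 3);
- its result obeys a lower bound that depends only on the topmost interval of possible reliabilities, and matches the best source if this interval is a point (Theorem 3);
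- the greedy ordering matches the best source in all cases (Theorem 4).

Section 8 finds the exact range of the stable results for uniformly distributed reliabilities, provided that $q^4m/\ln^2 n\to\infty$ (Theorem 5). For sources that are right between 60% and 90% of the time, the limit percentages of correct facts are as follows.

| limit of $nq/\ln n$ | $0$ | $0.1$ | $1$ | $\infty$ |
|---|---|---|---|---|
| best stable result | 90% | 90% | 90% | 90% |
| worst stable result | 90% | 85.1% | 71.6% | 63.4% |

If half of the sources are at 60% and half at 90%, every stable result tends to 90%. The harm comes from the sources in between.

## 3 Sources and maxsets

A *source* is a consistent set of literals over $m$ variables. A reliability ordering is an ordered partition $X=(P_1|\ldots|P_k)$ of the sources, the most reliable first. A *maxset* of $X$ is a set of literals from the sources that, for every $i$, contains a maximal consistent subset of the literals of $P_1,\ldots,P_i$, and is itself consistent [1, 8].

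Let $D_x(X)\subseteq\{+,-\}$ be the set of signs that the variable $x$ has in the first class that mentions it. This set is empty if no class does. The maxsets of $X$ are obtained by choosing, in all possible ways, one sign from each nonempty $D_x(X)$.

The *accuracy* $C(S,M)$ is the fraction of the literals of $S$ that are in the maxset $M$, or $1$ if $S$ is empty. In [8], $M$ induces a partition by comparing the accuracies with some percentage bounds. The bipartitions (all literals accepted or not) and the tripartitions (all, some or none) are special cases. A partition is *strongly stable* if all its maxsets induce it.

Section 6 covers all these cases. The other sections use the finest classification, where no bound has to be chosen.

**Definition 1.** A maxset *induces* the partition that groups the sources of equal accuracy and sorts the groups by decreasing accuracy. A partition is *stable* if all its maxsets induce it.

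A *sequence* $\pi$ is a partition into singletons. Its sources are numbered $S_1,\ldots,S_n$ by position. It has a single maxset $M_\pi$. The *score* of position $j$ is $\sigma_j=2C(S_j,M_\pi)-1$, and depends only on $S_1,\ldots,S_j$. The sequence is *coherent* if $\sigma_1\ge\cdots\ge\sigma_n$.

**Lemma 1.** *A stable partition has a single maxset. Every sequence $\pi$ that lists its classes in order is coherent, and $M_\pi$ is that maxset.*

*Proof.* If $D_x(X)=\{+,-\}$, two sources of the same class disagree on $x$. Switching the sign of $x$ in a maxset gives another maxset, where one of them has a higher accuracy and the other a lower one. They cannot be tied in both maxsets. Therefore, no $D_x(X)$ has two elements when $X$ is stable. The maxset is unique, and ordering the sources within the classes does not change it. ∎

This maxset is called a *stable result*. The following algorithm finds one. It is analogous to the greedy algorithm for bipartitions in [8].

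**Algorithm 1 (Greedy completion).** Given the first $J\ge0$ sources of a sequence, fill each following position with a remaining source that has the highest score when placed there.

**Lemma 2.** *If $\pi$ is obtained by greedy completion after position $J$ and $\sigma_1>\cdots>\sigma_{J+1}$, then $M_\pi$ is a stable result. In particular, this holds for $J=0$.*

*Proof.* Postponing a source cannot increase its score. The greedy scores are therefore nonincreasing, and the classes induced by $M_\pi$ are intervals of positions.

A class with more than one source starts at a position $j>J$. Let $S_h$ be in it. At position $j$, this source would have scored at most $\sigma_j=\sigma_h$. It thus loses no literal on the variables first mentioned in positions $j,\ldots,h-1$. Every class is then unanimous on the variables it mentions first, and the induced partition has $M_\pi$ as its only maxset. ∎

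## 4 Few sources

Without loss of generality, all variables are true. Independently for each source $S$ and variable $x$, the source contains $x$ with probability $q(1+\theta_S)/2$, contains $\neg x$ with probability $q(1-\theta_S)/2$, and is otherwise silent on $x$. Here $0<q<1$, and $\theta_S\in(0,1)$ is the *competence* of $S$. For example, being right 90% of the time is competence $0.8$.

Results are measured on the same scale. The competence $\theta(M)$ is defined by $M$ containing $m(1+\theta(M))/2$ true literals.

For a sequence with competences $\theta_1,\ldots,\theta_n$, let

$$w_j=q(1-q)^{j-1},\qquad u_j=\sum_{h<j}w_h,\qquad B_j=\sum_{h<j}w_h\theta_h,\qquad A_j=1-u_j+\theta_jB_j .$$

The *weight* $w_j=q(1-u_j)$ is the probability that position $j$ decides a given variable. The earlier positions make the variable true with probability $(u_j+B_j)/2$ and false with probability $(u_j-B_j)/2$. A literal of $S_j$ is therefore rejected with probability $(u_j-\theta_jB_j)/2$, which corresponds to the score $A_j$. Direct computation gives

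$$A_j-A_{j+1}=w_j(1-\theta_j\theta_{j+1})-(\theta_{j+1}-\theta_j)B_j. \tag{1}$$

**Theorem 1.** *Let $n$, $q$ and the competences be fixed, and $m\to\infty$. The probability that a sequence is stable tends to $1$ if (1) is positive for all $j<n$, and to $0$ if (1) is negative for some $j$. In particular, it tends to $1$ if the sources are sorted by nonincreasing competence.*

*Proof.* A sequence is stable if and only if its scores strictly decrease. By the law of large numbers, $\sigma_j\to A_j$ in probability. If $\theta_{j+1}\le\theta_j$, then (1) is positive. ∎

As an example, let all competences be $0.2$ or $0.8$. If $j\ge8$, then $B_j>1.4\,w_j$, and (1) is negative for $\theta_j=0.2$ and $\theta_{j+1}=0.8$. In the limit, every stable sequence is thus sorted by competence after its first seven positions, whatever $n$ and $q$ are.

## 5 Many sources

From now on $n\to\infty$, while $m$, $q$ and the competences depend on $n$.

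**Assumption 1.**

1. $q\to0$ and $qm/\ln n\to\infty$.
2. All competences lie in a fixed compact set $\Theta\subset(0,1)$, with minimum $\theta_{\min}$ and maximum $b$.
3. For every $\varepsilon>0$, the number of sources of competence at least $b-\varepsilon$ is $\omega(1/q)$. In particular, $nq\to\infty$.

"With high probability" means with probability tending to one. The letters $\varepsilon,\delta,\eta$ denote small positive tolerances, fixed as $n$ grows. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on them.

Two standard bounds are used [6]. The average of $m$ independent indicators deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2m}$. A binomial variable of mean at most $\mu$ deviates from its mean by more than $t\mu$, where $0<t\le1$, with probability at most $2e^{-t^2\mu/3}$.

Stability depends on the claims, so estimates are needed that hold for all orderings at once. Given $\varepsilon$, let

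$$L=\lceil 1/(\varepsilon q)\rceil,\qquad K=\lceil\varepsilon/q\rceil .$$

The positions after $L$ have total weight at most $(1-q)^L\le\varepsilon$.

A *head* is an ordered partition $F$ of a set of at most $L$ sources. Its *prefixes* are the heads made of its first classes. For a fixed head, let $\rho_F(D)$ be the probability that $D_x(F)=D$.

A source $S$ outside $F$ is *typical* for $F$ if, for every $D\subseteq\{+,-\}$ and sign $s$, the number of variables that have $D_x(F)=D$ and sign $s$ in $S$ is within $2\varepsilon qm$ of $qm\,\rho_F(D)(1+s\theta_S)/2$.

**Lemma 3.** *Under Assumption 1, for every $\varepsilon$ the following hold with high probability.*

1. *Every source has at most $(1+\varepsilon)qm$ literals. For every head $F$ and every $D$, the fraction of variables with $D_x(F)=D$ is within $\varepsilon$ of $\rho_F(D)$.*
2. *For every head $F$, fewer than $K$ sources are not typical for some prefix of $F$ that does not contain them.*

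*Proof.* There are at most $(2n+1)^L=e^{o(m)}$ heads. The first point follows from the two bounds above by summing over sources and heads.

For the second, fix a head, $K$ distinct sources $T_1,\ldots,T_K$, and prefixes $F_1,\ldots,F_K$ with $T_h$ outside $F_h$. Number them so that the prefixes have nondecreasing length. There are $e^{o(m)}$ such choices. Let $E_h$ be the event that $F_h$ has the frequencies of the first point and $T_h$ is not typical for it.

Condition on the claims of all sources but $T_h$. They determine $E_1,\ldots,E_{h-1}$, since $T_h$ is in none of $F_1,\ldots,F_h$. The eight counts in the definition of typicality are now binomial, with mean at most $qm$. If $F_h$ has the required frequencies, each mean is within $\varepsilon qm$ of its target. The conditional probability of $E_h$ is therefore at most $16e^{-\varepsilon^2qm/3}$.

All $K$ events occur with probability at most $(16e^{-\varepsilon^2qm/3})^K$, which is below $e^{-\varepsilon^3m/4}$ for large $n$. The sum over all choices tends to zero. ∎

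The four values of $\rho_F$ are written $\rho_\emptyset,\rho_+,\rho_-,\rho_\pm$. If $S$ is typical for $F$, the fraction of its literals for which $D_x(F)$ consists only of the opposite sign is

$$\frac{\rho_++\rho_-}{2}-\theta_S\,\frac{\rho_+-\rho_-}{2}+O(\varepsilon). \tag{2}$$

The fractions for which $D_x(F)$ has no sign and both signs are $\rho_\emptyset+O(\varepsilon)$ and $\rho_\pm+O(\varepsilon)$.

A position of a sequence is *$\varepsilon$-regular* if $|\sigma_j-A_j|\le\varepsilon$.

**Lemma 4.** *Under Assumption 1, for every $\varepsilon$, with high probability every sequence $\pi$ has at most $\varepsilon/q$ positions that are not $\varepsilon$-regular, and satisfies $|\theta(M_\pi)-B_{n+1}|\le\varepsilon$.*

*Proof.* Apply Lemma 3 to the head made of the first $L$ positions. Its prefix of $j-1$ positions has $\rho_++\rho_-=u_j$ and $\rho_+-\rho_-=B_j$. With fewer than $K$ exceptions, $S_j$ is typical for the first $\min(j-1,L)$ positions.

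If $j\le L+1$, then (2) gives $\sigma_j=A_j+O(\varepsilon)$. The same holds for $j>L+1$. Indeed, only a fraction $O(\varepsilon)$ of $S_j$ is left undecided by the head, and $u_j,B_j$ are within $\varepsilon$ of $u_{L+1},B_{L+1}$.

The head makes a fraction $(u_{L+1}+B_{L+1})/2+O(\varepsilon)$ of the variables true, and leaves a fraction $O(\varepsilon)$ undecided. Therefore, $\theta(M_\pi)=B_{n+1}+O(\varepsilon)$. The claim follows by starting from a smaller $\varepsilon$. ∎

Since $B_{n+1}\le b$, no sequence does noticeably better than the best source. This is the benchmark for the stable results.

## 6 Partitions of few classes

A partition is *separated* if $C(S,M)>C(S',M')$ for all its maxsets $M,M'$ whenever $S$ is in an earlier class than $S'$. Strongly stable bipartitions and tripartitions are separated. So are the partitions that are strongly stable for any percentage bounds, even bounds chosen after seeing the claims.

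**Theorem 2.** *Under Assumption 1, for every fixed $k$ and $\eta$, with high probability every separated partition $X$ of at most $k$ classes has $D_x(X)=\{+,-\}$ for all but $\eta m$ variables. In particular, the disjunction of its maxsets entails at most $\eta m$ literals, and one of its maxsets is wrong on all but $\eta m$ variables.*

*Proof.* Let $\delta=\eta/4<1/2$, and let $\varepsilon$ be small compared with $\delta^2/k^2$. For large $n$, some class $P$ contains at least $L$ sources of competence at least $b-\varepsilon$. List the sources class by class, and let $t$ be the number of those before $P$. The main step is to prove $t\le2\delta/q$.

Assume otherwise. Let $F$ and $F'$ be the heads made of the first $\min(L,t-K)$ and $\min(L,t)$ sources, divided into classes as in $X$. The probabilities $\rho_F$ and $\rho_{F'}$ differ by at most $Kq=O(\varepsilon)$; below, $\rho$ refers to $F$. By Lemma 3, one of the last $K$ sources before $P$ is typical for $F$. Call it $S$. Likewise, some $S'\in P$ of competence at least $b-\varepsilon$ is typical for $F'$.

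Since $D_x(F)\subseteq D_x(X)$, some maxset rejects every literal of $S$ whose opposite sign is in $D_x(F)$. The fraction of $S$ it rejects is at least $\rho_\pm$ plus the value of (2) for $S$.

Another maxset accepts every literal of $S'$ whose sign is in $D_x(X)$. It rejects a literal only if a class before $P$ decides it unanimously the other way. In this case, either $D_x(F')$ consists of the opposite sign, or $F'$ has $L$ sources and does not mention $x$. The rejected fraction of $S'$ is thus at most the value of (2) for $S'$, up to $O(\varepsilon)$.

By separation, the first fraction is below the second:

$$\rho_\pm\le(\theta_S-\theta_{S'})\frac{\rho_+-\rho_-}{2}+O(\varepsilon).$$

Positive competences imply $\rho_+\ge\rho_-$, and $\theta_S-\theta_{S'}\le\varepsilon$. Therefore, $\rho_\pm=O(\varepsilon)$.

On the other hand, $F$ contains the first $h=\lfloor\delta/q\rfloor$ sources, and some class contains $z\ge h/k$ of them. Suppose that exactly two of these $h$ sources mention $x$, that both are in this class, and that they disagree. Then $D_x(F)=\{+,-\}$. Hence,

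$$\rho_\pm\ge\binom z2q^2(1-\delta)\frac{1-b^2}{2}=\Omega(\delta^2/k^2),$$

a contradiction.

As a result, the sources before $P$ mention at most $3\delta m$ variables. A given sign of a given variable is absent from $L$ fixed sources with probability at most $(1-q(1-b)/2)^L=O(\varepsilon)$. By Lemma 3, applied to a one-class head within $P$, all but $O(\varepsilon)m$ variables occur in $P$ with both signs. The exceptions are at most $(3\delta+O(\varepsilon))m\le\eta m$ in total. ∎

## 7 Partitions of many classes

Stability in the sense of Definition 1 does much better. Let $[a,b]$ be the connected component of $\Theta$ that contains $b$, and

$$\lambda=\frac{a}{ab+\sqrt{(1-a^2)(1-b^2)}} .$$

If $a=\cos\alpha$ and $b=\cos\beta$ with acute angles, then $\lambda=a/\cos(\alpha-\beta)$. It equals $b$ if $a=b$, and lies strictly between $a$ and $b$ otherwise.

The following lemma involves no probability. It shows that the sources before a nearly best one have weighted average competence at least $\lambda$, up to a small error.

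**Lemma 5.** *For every $\eta$, the following holds if $\varepsilon$ is small enough and $q\le\varepsilon$. If a coherent sequence has at most $\varepsilon/q$ positions that are not $\varepsilon$-regular, then $B_l\ge\lambda u_l-\eta$ for every $\varepsilon$-regular position $l$ with $\theta_l\ge b-\varepsilon$.*

*Proof.* The irregular positions have total weight at most $\varepsilon$. By coherence, $A_j\ge A_{j'}-2\varepsilon$ for all regular $j<j'$.

The first step shows that a gap in $\Theta$ cannot be climbed. Given $\delta$, there are $c<c'$ in $(a-\delta,a)$ such that $(c,c')$ is disjoint from $\Theta$, because $\Theta$ is closed and $[a,b]$ is one of its components. Let $\varepsilon$ be small compared with $(c'-c)\theta_{\min}\delta$, and less than $b-c'$.

Suppose that a regular position before $l$ has $u_j\ge\delta$ and $\theta_j\le c$. Take the last such $j$, and let $j'\le l$ be the next regular position. Then $\theta_{j'}\ge c'$ and $u_{j'}-u_j\le2\varepsilon$. It follows that

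$$A_{j'}-A_j\ge(c'-c)B_j-2\varepsilon\ge(c'-c)\theta_{\min}\delta-2\varepsilon>2\varepsilon,$$

a contradiction. Therefore, $B_h\ge au_h-O(\delta)$ for all $h\le l$.

The second step compares all earlier positions with $l$. Let $U=u_l$ and $B=B_l$. For regular $j<l$, the inequality $A_j\ge A_l-2\varepsilon$ gives

$$\theta_jB_j+(U-u_j)\ge bB-3\varepsilon .$$

Multiply by $2w_j$ and sum over $h\le j<l$; including the irregular positions costs $O(\varepsilon)$. Up to $O(qw_j)$, the two terms on the left become $B_{j+1}^2-B_j^2$ and $(U-u_j)^2-(U-u_{j+1})^2$. With $v=U-u_h$, the sum telescopes to

$$B^2-B_h^2+v^2\ge2bBv-O(\varepsilon).$$

Every point of $[0,U]$ is within $q$ of such a $v$. By the first step,

$$B^2+v^2-2bBv\ge a^2(U-v)^2-O(\delta)\qquad\text{for all }v\in[0,U]. \tag{3}$$

The pairs with $0\le B\le bU\le b$ form a compact set. It is therefore enough to prove that (3) without the error term implies $B\ge\lambda U$. This is trivial for $U=0$. Otherwise, $U=1$ can be assumed by homogeneity.

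The choice $v=0$ gives $B\ge a$. Then $v=(bB-a^2)/(1-a^2)$ is in $[0,1]$, and this choice gives

$$(B^2-a^2)(1-a^2)\ge(bB-a^2)^2 .$$

Write $B=a/\cos\varphi$ with $0\le\varphi<\alpha$. After taking square roots and multiplying by $(\cos\varphi)/a$, the inequality is $\sin\varphi\sin\alpha\ge\cos\beta-\cos\varphi\cos\alpha$, that is, $\cos(\alpha-\varphi)\ge\cos\beta$. Hence $\varphi\ge\alpha-\beta$ and $B\ge\lambda$. ∎

**Theorem 3.** *Under Assumption 1, for every $\eta$ there is a constant $N$ such that, with high probability, every stable partition has the following properties.*

1. *Its maxset $M$ satisfies $\lambda-\eta\le\theta(M)\le b+\eta$.*
2. *After removing at most $N/q$ sources, $S$ is in an earlier class than $S'$ whenever $\theta_S>\theta_{S'}+\eta$.*

*Proof.* Take a coherent sequence from Lemma 1 and apply Lemma 4 with a small $\varepsilon$. Among the $\omega(1/q)$ sources of competence at least $b-\varepsilon$, one is in a regular position $l>L$. Since $u_l\ge1-\varepsilon$, Lemma 5 with tolerance $\eta/2$ gives $\lambda-\eta/2-\varepsilon\le B_l\le B_{n+1}\le b$. This proves the first point.

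For the second, remove the first $L$ positions and the irregular ones. The others have $\sigma_j=\theta_jB_{n+1}+O(\varepsilon)$, where $B_{n+1}\ge\theta_{\min}(1-\varepsilon)$. For small $\varepsilon$, a competence higher by $\eta$ implies a strictly higher score. ∎

**Corollary 1.** *Under Assumption 1, if $a=b$, in particular if $\Theta$ is finite, then with high probability every stable result has competence $b+o(1)$.*

The removed sources are a vanishing fraction of all. However, they include the ones that decide almost all variables. This is why the ordering can be nearly right while the result is not. The greedy algorithm avoids this.

**Theorem 4.** *Under Assumption 1, with high probability every sequence obtained by greedy completion after any position $J$ satisfies*

$$\theta(M_\pi)=B_{J+1}+b\,(1-u_{J+1})+o(1).$$

*In particular, $J=0$ gives a stable result of competence $b+o(1)$.*

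*Proof.* Apply Lemmas 3 and 4. Let $j$ be a regular position with $J<j\le L$ and $u_j\ge\sqrt\varepsilon$. Some source of competence at least $b-\varepsilon$ is outside the first $j-1$ positions and is typical for them. By (2), it would score $1-u_j+bB_j+O(\varepsilon)$ at position $j$.

The source actually chosen scores at least as much, so $(b-\theta_j)B_j=O(\varepsilon)$. Since $B_j\ge\theta_{\min}\sqrt\varepsilon$, it follows that $\theta_j\ge b-O(\sqrt\varepsilon)$. The other positions after $J$ have total weight $O(\sqrt\varepsilon)$, and $u_{n+1}\to1$. The claim follows from Lemma 4, as $\varepsilon$ is arbitrary. ∎

## 8 Uniform competences

By (1), once $B_j$ is bounded away from zero, a ladder can rise only by $O(q)$ at each step. Among $n$ random competences, the widest gaps have order $(\ln n)/n$. The outcome thus depends on the ratio $nq/\ln n$.

For $0<a<b<1$ and $d\in[0,\infty]$, let

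$$r_d=\frac{d(1-b^2)}{d(1-b^2)+(b-a)\lambda},\qquad \lambda_d=b-(b-\lambda)\,r_d,$$

with $r_\infty=1$. Thus, $\lambda_0=b$ and $\lambda_\infty=\lambda$.

**Theorem 5.** *Let the competences be drawn independently and uniformly from $[a,b]$, where $0<a<b<1$. Let $q\to0$, $nq\to\infty$, $q^4m/\ln^2n\to\infty$ and $nq/\ln n\to d\in[0,\infty]$. For every $\eta$, with high probability:*

1. *every stable result has competence in $[\lambda_d-\eta,\;b+\eta]$;*
2. *every point of $[\lambda_d,b]$ is within $\eta$ of the competence of a stable result.*

The case $d=\infty$ shows that the bound $\lambda$ of Theorem 3 cannot be improved for any $\Theta$ with $a<b$. The proof needs a finer estimate of the scores.

**Lemma 6.** *Under the hypotheses of Theorem 5, with high probability $\sigma_j=A_j+o(q)$ uniformly over all sequences and positions.*

*Proof.* Fix the competences and let $L'=\lceil2\ln(1/q)/q\rceil$. Consider a list of at most $L'$ sources and a further source $S$. Count the literals of $S$, those the list rejects, and those on variables the list does not mention.

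Each count is binomial with mean at most $qm$. It deviates from its mean by more than $\delta q^2m$ with probability at most $2e^{-\delta^2q^3m/3}$. The number of choices of the list and $S$ is $e^{O(\ln^2n/q)}=e^{o(q^3m)}$, so with high probability no such deviation occurs.

This gives $\sigma_j=A_j+O(\delta q)$ for $j\le L'+1$. The first $L'$ positions leave a variable undecided with probability at most $q^2$. By the third count, the estimate extends to the later positions. Finally, $\delta$ is arbitrary. ∎

*Proof of Theorem 5.* Assumption 1 holds almost surely with $\Theta=[a,b]$. The competences cut $[a,b]$ into $n+1$ *gaps*. Let $g=(b-a)/d\in[0,\infty]$, so that $r_d=(1-b^2)/(1-b^2+g\lambda)$. Two properties hold with high probability.

- **(G1)** In any fixed subinterval of $[a,b]$ of positive length, the longest gap has length $(1+o(1))(b-a)(\ln n)/n$. Its ratio to $q$ therefore tends to $g$. This follows from Lévy's theorem that the longest gap among $n$ uniform points of $[0,1]$, multiplied by $n/\ln n$, tends to $1$ in probability; see [3].
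- **(G2)** Any $O(1/q)$ gaps have total length $o(1)$. Indeed, the sum of the squares of all gaps has expectation $2(b-a)^2/(n+2)$. The claim follows from $nq\to\infty$ by the inequalities of Markov and Cauchy–Schwarz.

**The bounds.** Theorem 3 gives the upper bound, and the lower bound for $d=\infty$. Let $d<\infty$ and fix a finite $g'$ with $0<g'<g$. Let $\delta\le\eta$ be less than $b-a$ and small enough to serve as $\varepsilon$ in Lemma 5.

By (G1), the interval $[b-\delta,b-\delta/2]$ contains an open interval of length $g'q$ with no competence in it. Call the sources above it *high* and the others *low*.

Take a coherent sequence, and let $l$ be its last high position. A constant fraction of the sources is high, so $u_l=1-o(1)$. Let $j$ be the last low position before $l$. If there is none, or if $u_j\le\delta$, then $B_{n+1}\ge b-O(\delta)$, which suffices. Otherwise, Lemma 6 and (1) give

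$$(\theta_{j+1}-\theta_j)B_j\le q(1-u_j)(1-\theta_j\theta_{j+1})+o(q).$$

Position $j+1$ is high and $B_j\ge a\delta$. Hence $\theta_j=\theta_{j+1}-o(1)$, and both are $b-O(\delta)$. Since $\theta_{j+1}-\theta_j\ge g'q$,

$$g'B_j\le(1-u_j)(1-b^2)+O(\delta).$$

All positions are regular by Lemma 6. Lemma 5 at position $j+1$ gives $B_j\ge\lambda u_j-O(\eta)$. The two inequalities imply

$$u_j\le\frac{1-b^2}{1-b^2+g'\lambda}+O(\eta).$$

The positions from $j+1$ to $l$ are high, so

$$B_{n+1}\ge B_j+b(1-u_j)-O(\eta)\ge b-(b-\lambda)u_j-O(\eta).$$

The lower bound follows from Lemmas 1 and 4, as $\eta$ and $g'<g$ are arbitrary.

**The ladder.** Theorem 4 attains $b$, which settles the case $d=0$. Let $d>0$, so that $g$ is finite. Fix $r\in(0,r_d)$ and let $H=\lambda r$. The condition $r<r_d$ means

$$gH<(1-r)(1-b^2).$$

For $0<\gamma\le1$, define the positive function $\tau$ on $[0,1]$ by $\tau(0)=a$ and

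$$1-\tau(B)^2=\min\{\,1-a^2,\;(1-b^2)(H/B)^{2\gamma}\,\}.$$

This is the competence the ladder aims at when $B_j=B$. It is nondecreasing and Lipschitz, strictly increasing near $H$, and $\tau(H)=b$. Its derivative is either zero or $\gamma(1-\tau^2)/(B\tau)$, and the latter expression is nonincreasing. Therefore, for $0\le B\le B'$,

$$B\,(\tau(B')-\tau(B))\le\gamma\,\frac{1-\tau(B)^2}{\tau(B)}\,(B'-B). \tag{4}$$

Let $U=\int_0^H dB/\tau(B)$. For $\gamma=1$, put $c=H\sqrt{1-b^2}$ and $B_0=c/\sqrt{1-a^2}$. Then

$$U=\frac{B_0}{a}+\Big[\sqrt{B^2-c^2}\Big]_{B_0}^{H}=\frac{B_0}{a}+bH-aB_0=\frac H\lambda=r .$$

Since $U$ is continuous in $\gamma$, a value $\gamma<1$ can be fixed such that $U$ is as close to $r$ as desired and

$$gH<(1-U)(1-b^2). \tag{5}$$

In particular, $U<1$. The constants below may depend on $r$ and $\gamma$.

The least competent source is placed first. Given the first $j$ sources, let $t_j=\theta_j+\tau(B_{j+1})-\tau(B_j)$. The next source is

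- **(i)** the most competent one with competence in $(\theta_j,t_j]$, if there is any;
- **(ii)** otherwise, the least competent one above $\theta_j$.

The ladder ends at the position $J$ that receives the most competent source of all. The sequence is then completed greedily.

*The ladder follows $\tau$.* The difference $|\theta_{j+1}-t_j|$ is at most the length of a gap adjacent to $\theta_{j+1}$, except possibly at the last step, where it is $O(q)$. The competences strictly increase, so each gap is counted at most twice.

Fix $T$ with $1-e^{-T}>U$. By (G2), $\theta_j=\tau(B_j)+o(1)$ uniformly for $j\le\min(J,T/q)$. For these positions,

$$u_j=\sum_{h<j}\frac{B_{h+1}-B_h}{\theta_h}=\int_0^{B_j}\frac{dB}{\tau(B)}+o(1).$$

From $\theta_j\le b$ it follows that $B_j\le H+o(1)$, and then $u_j\le U+o(1)$. Since $u_{\lfloor T/q\rfloor}\to1-e^{-T}>U$, the ladder ends before position $T/q$. At its end $\theta_J=b-o(1)$, so $B_J=H+o(1)$ and $u_J=U+o(1)$.

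*The ladder is stable.* For $j\le J$, the first term of (1) satisfies

$$w_j(1-\theta_j\theta_{j+1})\ge\big((1-U)(1-b^2)-o(1)\big)\,q .$$

The term $(\theta_{j+1}-\theta_j)B_j$ that is subtracted from it is bounded in three cases.

- For a step of type (i), it is at most $(\gamma+o(1))\,w_j(1-\theta_j\theta_{j+1})$. This follows from (4), since $B_{j+1}-B_j=w_j\theta_j$ and both competences are $\tau(B_j)+o(1)$.
- For a step of type (ii), it is at most $(gH+o(1))q$ by (G1).
- For $j=J$, it is negative.

By $\gamma<1$ and (5), $A_j-A_{j+1}$ exceeds a positive constant times $q$ in all three cases. Lemma 6 gives $\sigma_1>\cdots>\sigma_{J+1}$, and the result is stable by Lemma 2.

By Theorem 4, its competence is $H+b(1-U)+o(1)$. This is as close as desired to $b-(b-\lambda)r$. These values cover $(\lambda_d,b)$ as $r$ ranges over $(0,r_d)$, and finitely many of them suffice for a given $\eta$. ∎

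## 9 Directions

**Fewer facts.** Theorem 3 needs only many more than $\ln n$ literals per source, while Theorem 5 needs far more. With fewer facts, random fluctuations of the scores may help a ladder across a gap. The worst stable result in this range is left open.

**Sure information.** Verified facts reward competence regardless of position, and should make ladders harder to build. How many of them are needed to exclude all poor stable results is a natural next question.

**Dependence.** The proofs use independent errors and logically independent facts. Sources that copy each other, sources worse than chance and arbitrary formulae are not covered.

## 10 Conclusions

In the model considered, stability is evidence of correctness, provided that the ordering is fine enough. With a bounded number of classes, a strongly stable partition decides almost nothing. With exact accuracies, every stable ordering is approximately right on almost all sources. Each stable result is then guaranteed a competence of about $\lambda$, and in general no more. Since the greedy ordering attains the best source, which stable ordering is chosen matters.

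The closest work is that of Liberatore [8, 9], from which the fixpoint test, the accuracy of a source and the percentage bounds are taken. It studies the existence and structure of stable partitions rather than their relation to a true state of the world. Truth tracking for merging operators was studied by Everaere, Konieczny and Marquis [4]. Karge and Rudolph [7] prove a jury theorem for agents of unequal competence. Both rely on accumulating the support of many agents, and neither involves an ordering that has to confirm itself.

The error model is from the literature on crowdsourcing [2]. So are the product form of the expected agreement between two sources and the use of agreement as a sign of competence [10, 11]. That literature provides optimal estimators [5, 13]. They count votes, and can thereby outperform every single source, which maxsets of a sequence do not. The present results answer a different question: they bound all the outcomes that the stability test accepts, including the worst.
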